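\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem*{theorem-nonumber}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\wide}{\operatorname{wide}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\boldb}{\boldsymbol{b}}
\newcommand{\boldc}{\boldsymbol{c}}
\newcommand{\boldd}{\boldsymbol{d}}
\newcommand{\NP}{\mathsf{NP}}
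\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Few integer recourse variables]{Two-stage robust optimization with few integer recourse variables: generating plans and reduction to linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the recourse of a two-stage robust linear problem is continuous and its matrix is deterministic, an optimal policy is obtained by interpolating between plans prepared for the vertices of the uncertainty polytope. With integer recourse the vertices no longer suffice. We show that interpolation nevertheless stays exact with few plans, as long as the number $p$ of integer recourse variables is fixed. If these variables range over $[-N,N]$ and the polytope has $v$ vertices, then $v^{2^p}(\log N)^{c}$ plans are enough. The exponent $c$ depends on $p$ alone, and not on the number of continuous variables, the number of constraints, or the numerical data. If the first-stage matrix is deterministic as well, the fully adaptable problem is solved exactly by $2^{v^{2^p}(\log N)^{c}}$ linear programs of polynomial size (mixed ones if the first stage has integer variables). For bounded $v$, this number is quasi-polynomial in $N$. In both results the dependence on $N$ is optimal up to the value of $c$, already when the uncertainty set is an interval. The proofs rest on a theorem about coverings of a simplex by the integer sections of a convex set.
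\end{abstract}

\maketitle

\section{Introduction}

This paper deals with two-stage robust optimization problems whose recourse is mixed-integer:
\begin{equation}\label{prob}
\tag{CompAdapt$(\Omega)$}
\begin{array}{rll}
\displaystyle\min_{\x,\y(\cdot)} & \displaystyle \boldc^{\top}\x + \sup_{\omega \in \Omega}\boldd^{\top}\y(\omega) \\[2ex]
\text{s.t.} & A(\omega)\x+B\y(\omega)\leq \boldb(\omega) & \forall \omega \in \Omega \\[.5ex]
& \y(\omega)\in\bbZ^p\times\bbR^{p'} & \forall \omega\in\Omega \, .
\end{array}
\end{equation}
The following assumptions hold throughout. The uncertainty set $\Omega$ is a polytope, given by its $v$ vertices. The maps $A(\cdot)$ and $\boldb(\cdot)$ are affine, and the recourse matrix $B$ is deterministic. We write $\y=(z,w)$, where $z\in\bbZ^p$ is the {\em integer part}, and the constraints include the bounds $z\in[-N,N]^p$ for some integer $N\geq 4$. Some coordinates of the first-stage variable $\x$ may be integer too. Logarithms are in base $2$. Call a pair $(\x,\zeta)$ {\em attainable} if every $\omega\in\Omega$ admits a feasible recourse $\y$ with $\boldd^\top\y\leq\zeta$. The problem is to minimize $\boldc^\top\x+\zeta$ over the attainable pairs.

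For $p=0$ it suffices to choose a recourse at each vertex of $\Omega$ and to interpolate, so the problem is a single linear program (a mixed one if $\x$ has integer coordinates). Integer recourse destroys this argument. The classical response is {\em finite adaptability}, due to Bertsimas and Caramanis~\cite{BC}, in which $\y(\cdot)$ takes at most $k$ values; see~\cite{HKW,SGW} for algorithms and~\cite{Kurtz} for bounds on $k$. Kedad-Sidhoum, Medvedev, and Meunier~\cite{KMM} studied when this approximation converges. For deterministic matrices and $k\leq 3$, they also reduced it to a number of linear programs bounded in terms of $v$, by analyzing coverings of $\Omega$ with convex sets. They conjectured a similar reduction for every $k$, and they observed that the approximation is harder than the original problem when the recourse is continuous. Cardinal, Goaoc, and Wajsbrot~\cite{CGW} showed that finite adaptability is polynomial when $k$ and all dimensions are fixed.

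We apply the covering viewpoint of~\cite{KMM} to~\eqref{prob} itself, with integer recourse. Our first result says that few prepared decisions give the exact optimum, provided that they may be interpolated. A {\em plan} for $(\x,\zeta)$ is a pair $(\omega,\y)$ such that $\omega\in\Omega$ and $\y$ is a feasible recourse for $\x$ and $\omega$ of cost at most $\zeta$. A finite set of plans is {\em generating} if, for every $\omega\in\Omega$, its convex hull contains a point $(\omega,\y)$ with $\y\in\bbZ^p\times\bbR^{p'}$. Such a point is again a plan. A generating set therefore describes a complete policy.

\begin{example}
Take $\Omega=[0,N]$ and the constraints $z+w=\omega$ and $0\leq w\leq 1$. Finite adaptability is infeasible for every $k$, and every policy uses at least $N$ values of $z$. Still, the four plans with $z\in\{0,N-1\}$ and $w\in\{0,1\}$ are generating.
\end{example}

\begin{theorem}\label{thm:plans}
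For every $p$ there is a constant $c$ such that every attainable pair of~\eqref{prob} has a generating set of at most $v^{2^p}(\log N)^c$ plans.
\end{theorem}

The bound does not involve the continuous variables, the constraints, or the size of the coefficients. This independence is what makes it possible to optimize over $\x$.

\begin{theorem}\label{thm:lp}
For every $p$ there is a constant $c$ such that~\eqref{prob} with $A(\cdot)$ deterministic reduces to at most $2^{v^{2^p}(\log N)^c}$ linear programs of polynomial size (mixed linear programs if $\x$ has integer coordinates). More precisely, the set of attainable pairs is the union of the projections of their feasible sets. The programs can be listed in time $2^{v^{2^p}(\log N)^c}$ times a polynomial in the input size.
\end{theorem}

Thus, for fixed $p$ and $v$, deterministic matrices, and continuous $\x$, the problem is solved exactly in time $2^{(\log N)^{O(1)}}$ times a polynomial in the input size. For comparison, the integer part of the recourse has up to $(2N+1)^p$ values, so that merely enumerating the sets of values a policy might use takes time exponential in $N^p$. The proof also locates the problem when $N$ is written in binary and $v$ is arbitrary. (Without restrictions on $p$ and $\Omega$, two-stage problems are hard for higher levels of the polynomial hierarchy~\cite{GLW}.)

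\begin{corollary}\label{cor:np}
For fixed $p$, rational data, and $A(\cdot)$ deterministic, deciding whether some attainable pair has objective value at most a given number is in $\NP$.
\end{corollary}

The powers of $\log N$ cannot be avoided. This holds even for one-dimensional uncertainty, where finite adaptability is a single (mixed) linear program~\cite[Proposition~1.3]{KMM}.

\begin{theorem}\label{thm:lower}
Fix $m\geq1$, and consider the instances of~\eqref{prob} with $p=2m+1$, $\Omega$ an interval, $A(\cdot)$ deterministic, and $\x$ continuous. For every $r\geq 1$ there is a feasible one with $N=3^{r+1}$ in which every generating set has at least $r^m$ plans, and whose attainable pairs do not form a union of fewer than $2^{r^m}$ convex sets. Feasibility is $\NP$-hard on this class of instances. Under the exponential time hypothesis, it cannot be decided in time $2^{o((\log N)^m)}$ times a polynomial in the input size.
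\end{theorem}

The best exponent $c$ is therefore at least $\lfloor (p-1)/2\rfloor$. The one given by our proof is far larger, and we make no claim of practical efficiency. The main work goes into the following geometric statement.

\begin{theorem}\label{thm:geom}
For all $d$ and $p$ there is a constant $c$ with the following property. Let $C\subseteq\bbR^d\times[-N,N]^p$ be compact and convex, and suppose that its sections $\{s\colon (s,z)\in C\}$, $z\in\bbZ^p$, cover a simplex of $\bbR^d$. Then $C$ contains a polytope with at most $(\log N)^c$ vertices whose sections still cover this simplex.
\end{theorem}

The closest earlier results belong to parametric integer programming. Building on Lenstra~\cite{Lenstra}, Kannan~\cite{Kannan} and Eisenbrand and Shmonin~\cite{ES} decide in polynomial time whether a system in a fixed number of integer variables is solvable for every right-hand side in a polyhedron. This tests a given $\x$ when the whole recourse has fixed dimension. Their bounds grow with the number of inequalities and with their encoding size, whereas eliminating the continuous recourse may create exponentially many inequalities. Nguyen and Pak~\cite{NP} proved that one more quantifier, which here is the choice of $\x$, gives an $\NP$-complete problem in fixed dimension. Theorem~\ref{thm:lower} uses their Fibonacci construction. Hildebrand and G\"o\ss~\cite{HG} test whether convex sets cover the integer points of a polytope, under an assumption on how their boundaries meet. We are not aware of an earlier bound of the kind given in Theorem~\ref{thm:geom}.

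Replacing the simplex by a fine grid cannot prove Theorem~\ref{thm:geom}, because the sections may be arbitrarily small and may only just touch. We eliminate the real coordinates one by one instead. Along a segment, either boundedly many sections suffice, or some fiber of $C$ contains a fixed fraction of a nonzero integer vector. The second case can supply a new independent vector at most $p$ times.

\section{Generating plans}\label{sec:plans}

We prove a version of Theorem~\ref{thm:geom} with several convex sets and with some integer coordinates in the simplex, because the induction needs both. Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:integer} treats the case without real coordinates, and Section~\ref{sec:real} the general case. Theorem~\ref{thm:plans} is derived in Section~\ref{sec:omega}.

\subsection{Geometric preliminaries}\label{sec:prelim}

\subsubsection{Covers and witnesses}

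Let $d,n\geq 0$ and $D\coloneqq d+n$. The points of $\bbR^d\times\bbZ^n$ are called {\em scenarios}. A {\em set with $p$ variables} is a compact convex subset $C$ of $\bbR^D\times\bbR^p$. Its {\em fiber} over $s\in\bbR^D$ is $C(s)\coloneqq\{z\colon (s,z)\in C\}$, and $C$ {\em serves} $s$ if $C(s)$ contains an integer point. For $p=0$ this just means that $s\in C$. We often use the following consequence of convexity: if $s=\theta s_0+(1-\theta)s_1$ with $\theta\in[0,1]$ and $C(s_1)\neq\varnothing$, then
\begin{equation}\label{eq:diff}
C(s)-C(s)\supseteq\theta\bigl(C(s_0)-C(s_0)\bigr)\,.
\end{equation}

A {\em cover} of a polytope $P\subseteq\bbR^D$ is a family $\calC=(C_1,\ldots,C_k)$, where $C_i$ has $p_i$ variables, such that every scenario in $P$ is served by some $C_i$. It has {\em range} $N$ if the last $n$ coordinates of the points of $P$, and the last $p_i$ coordinates of the points of each $C_i$, lie in $[-N,N]$. A {\em witness} consists of finite sets $W_i\subseteq C_i$ whose convex hulls form a cover of $P$. Its {\em size} is $\sum_i|W_i|$.

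\begin{theorem}\label{thm:witness}
For all $d,n,k,p$ there is a constant $c$ such that every cover of a simplex that has range $N$, and consists of at most $k$ sets with at most $p$ variables each, has a witness of size at most $(\log N)^c$.
\end{theorem}

Theorem~\ref{thm:geom} is the case $n=0$, $k=1$. In the proof, a quantity is {\em bounded} if it is $O(1)$, {\em small} if it is at most $(\log N)^{O(1)}$, and {\em moderate} if its absolute value is at most $N^{O(1)}$. The implied constants depend only on the parameters of the statement being proved. Vectors and matrices are moderate if their entries are. Replacing $N$ by a larger moderate number does not change the meaning of these words. Four observations will be used repeatedly.

{\em Splitting.} The convex hull of $t$ points of $\bbR^D$ is a union of at most $t^{D+1}$ simplices spanned by these points. Witnesses for the pieces together form a witness for the whole. A result for simplices thus extends to polytopes with a small number of vertices.

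{\em Lifting.} Let $P'\subseteq\bbR^D\times\bbR^{n'}$ be a polytope projecting into $P$. We always regard the $n'$ new coordinates as integer coordinates of the scenarios. The {\em lift} of $C$ to $P'$ is $\{(s,\tau,z)\colon (s,\tau)\in P',\ (s,z)\in C\}$.

{\em Changing coordinates.} Given $r$ linearly independent moderate vectors of $\bbZ^p$, some unimodular matrix maps them into $\bbZ^r\times\{0\}$ and is moderate, as is its inverse. Indeed, complete the vectors with unit vectors to the columns of a nonsingular matrix $Z$. Unimodular row operations turn $Z$ into its upper triangular Hermite normal form $H$, whose entries lie between $0$ and $|\det Z|$, and $HZ^{-1}$ is the required matrix. In particular, a moderate primitive vector is the first row of a moderate unimodular matrix.

{\em Induction on profiles.} Suppose that each set of a cover has a {\em level}, taken in a finite totally ordered set. The {\em profile} of the cover lists the number of sets at each level, from the highest to the lowest. Profiles are well-ordered lexicographically. Replacing one set by finitely many sets of lower level decreases the profile. In an induction on profiles, we prove the statement for all values of the other parameters at once, and the exponent may depend on the profile and on these parameters. Each step will invoke the induction hypothesis only for profiles and parameters from a finite list determined by the current ones.

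\subsubsection{Wide fibers and flat fibers}

For a nonempty compact set $F\subseteq\bbR^p$, write $\width_u(F)\coloneqq\max\{u^\top h\colon h\in F-F\}$.

\begin{theorem-nonumber}[Khinchine's flatness theorem; see~\cite{KL}]
For every $p\geq1$ there is a positive integer $f_p$ such that a nonempty compact convex set $F\subseteq\bbR^p$ with $\width_u(F)\geq f_p$ for all $u\in\bbZ^p\setminus\{0\}$ contains an integer point.
\end{theorem-nonumber}

Set $\kappa_p\coloneqq pf_p$. For a set $C$ with $p\geq1$ variables, let $\wide(C)$ be the set of points $s$ such that $C(s)\neq\varnothing$ and $\width_u(C(s))\geq\kappa_p$ for all $u\in\bbZ^p\setminus\{0\}$.

\begin{lemma}\label{lem:wide}
Let $C\subseteq\bbR^D\times[-N,N]^p$ be a set with $p\geq1$ variables.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{w:a} The set $\wide(C)$ is compact and convex.
\item\label{w:b} For every finite $X\subseteq\wide(C)$, there are at most $(p+1)|X|$ points of $C$ whose convex hull serves every point of $\conv(X)$.
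\item\label{w:c} If $C(s)\neq\varnothing$ and $s\notin\wide(C)$, then $\width_u(C(s))\leq\kappa_p$ for a moderate primitive vector $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $u$, the triples $(s,z,\tilde z)$ with $z,\tilde z\in C(s)$ and $u^\top(z-\tilde z)\geq\kappa_p$ form a compact convex set. Intersecting the projections of these sets gives~\ref{w:a}.

For $s\in X$, let $S_s$ be a simplex of maximum volume in $C(s)$, the volume being measured in the affine hull of $C(s)$. By maximality, $C(s)$ lies in a translate of $-pS_s$. Hence $S_s$ has width at least $f_p$ in every nonzero integer direction. Take the vertices of the simplices $\{s\}\times S_s$. The fiber of their convex hull over a convex combination $\sum_s\mu_ss$ contains $\sum_s\mu_sS_s$. Widths are additive under Minkowski sums, so the flatness theorem gives~\ref{w:b}.

For~\ref{w:c}, consider the symmetric convex set $K\coloneqq\{u\in\bbR^p\colon\width_u(C(s))\leq\kappa_p\}$. It contains a nonzero integer vector $u$, and the cube $[-\rho,\rho]^p$ with $\rho\coloneqq 1/(2pN)$. Put $R\coloneqq2p\rho^{1-p}$. If $\|u\|_\infty>R$, then $K\cap[-R,R]^p$ contains a bipyramid with apices $\pm Ru/\|u\|_\infty$ and volume $2R(2\rho)^{p-1}/p>2^p$. By Minkowski's theorem, $K\cap[-R,R]^p$ thus contains a nonzero integer vector in all cases. Divide it by the greatest common divisor of its entries.
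\end{proof}

The next lemma is the slicing step of Lenstra and Kannan, stated for witnesses.

\begin{lemma}\label{lem:slice}
Let $\calC$ be a cover of a simplex $P$ with range $N$, and let $C\in\calC$ have $p\geq1$ variables and nonempty fibers over $P$. Let $U$ be a set of boundedly many moderate primitive vectors. Suppose that each $s\in P\setminus\wide(C)$ satisfies $\width_u(C(s))\leq2\kappa_p$ for some $u\in U$. Then there are a polytope $P'\subseteq P\times\bbR^U$ with boundedly many vertices and a cover $\calC'$ of $P'$ with moderate range such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\calC'$ consists of the lifts of the members of $\calC$ other than $C$, and of boundedly many sets with fewer than $p$ variables;
\item a witness for $\calC'$ gives a witness for $\calC$ at most $p+1$ times larger.
\end{enumerate}
\end{lemma}

\begin{proof}
Interpolating between points of the fibers over the vertices of $P$ gives an affine map $\ell$ with $\ell(s)\in C(s)$ on $P$. Define
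\[
P'\coloneqq\bigl\{(s,\tau)\in P\times\bbR^U\colon u^\top\ell(s)-1\leq\tau_u\leq u^\top\ell(s)\ \text{ for all }u\in U\bigr\}\,.
\]
This polytope is affinely equivalent to the product of $P$ and a cube, and every scenario of $P$ is the projection of a scenario of $P'$. For $u\in U$, let $M_u$ be a moderate unimodular matrix with first row $u^\top$. For each integer $j$ with $|j|\leq2\kappa_p+1$, define a set with $p-1$ variables by
\[
C_{u,j}\coloneqq\bigl\{(s,\tau,z')\colon (s,\tau)\in P',\ M_u^{-1}(\tau_u+j,z')\in C(s)\bigr\}\,.
\]
Let $\calC'$ consist of these sets, the lift of $\wide(C)$ (a set with no variables), and the lifts of the other members of $\calC$.

Let $(s,\tau)$ be a scenario of $P'$ such that $s\notin\wide(C)$ and $C(s)$ contains an integer point $z$. Some $u\in U$ satisfies $|u^\top z-u^\top\ell(s)|\leq2\kappa_p$, and then $C_{u,j}$ serves $(s,\tau)$ for $j=u^\top z-\tau_u$. The other scenarios of $P'$ are served by the lifts. So $\calC'$ is a cover.

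Now take a witness for $\calC'$. Map its points in $C_{u,j}$ into $C$ by $(s,\tau,z')\mapsto(s,M_u^{-1}(\tau_u+j,z'))$. This map is affine, and its second component is integer when $\tau$ and $z'$ are. Delete the coordinates $\tau$ from the other points, and apply Lemma~\ref{lem:wide}\ref{w:b} to those coming from $\wide(C)$. The result is a witness for $\calC$.
\end{proof}

\subsubsection{Covering a segment with sparse families}

Let $I$ be a compact interval and let $L\geq 1$. An indexed finite family of closed intervals is {\em $L$-sparse} on $I$ if the following holds for every compact interval $I'\subseteq I$: a member $J$ that meets $I'$ and satisfies $|J\cap I'|\geq|I'|/L$ is the only member meeting $I'$. Here $|\cdot|$ denotes length.

\begin{lemma}\label{lem:sparse}
Let $L\geq2^k$. If $k$ families that are $L$-sparse on $I$ together cover $I$, then at most $2^k-1$ of their members cover $I$.
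\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being vacuous. We may assume that $|I|>0$ and that all members lie in $I$. Let $J$ be a longest member, so that $|J|>0$. Choose a compact interval $I'$ with $J\subseteq I'\subseteq I$ and $|I'|=\min(|I|,L|J|)$. No other member of the family of $J$ meets $I'$. The remaining $k-1$ families therefore cover the closures of the at most two components of $I'\setminus J$. By induction, $I'$ is covered by at most $2(2^{k-1}-1)+1=2^k-1$ members. None is longer than $J$, so $|I'|<L|J|$, and thus $I'=I$.
\end{proof}

\subsection{When all coordinates are integer}\label{sec:integer}

This case relies on the dyadic reflection argument of Hayes and Larman~\cite{HL} and of Cook, Hartmann, Kannan, and McDiarmid~\cite{CHKM}, applied to convex functions in place of linear slacks. Dyadic cells like those below are also used by Ari and Hildebrand~\cite{AH}.

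\begin{lemma}\label{lem:hull}
Let $P\subseteq[-N,N]^n$ be a simplex, and let $K_1,\ldots,K_k\subseteq\bbR^n$ be convex. Then the convex hull of $X\coloneqq(P\cap\bbZ^n)\setminus\bigcup_iK_i$ has a small number of vertices, the exponent depending only on $n$ and $k$.
\end{lemma}

\begin{proof}
The simplex $P$ is an intersection of at most $2n+1$ closed half-spaces. Add their complements to the list of the $K_i$. Then $X=Q\setminus\bigcup_iK_i$, where $Q\coloneqq[-3N,3N]^n\cap\bbZ^n$. Discard the sets that miss $Q$. Each polytope $\conv(K_i\cap Q)$ is described by inequalities $a^\top s\leq b$ with moderate integer coefficients. Let $\varphi_i(s)$ be the maximum of $a^\top s-b$ over these inequalities. The function $\varphi_i$ is convex and takes moderate integer values on $Q$. A point of $Q$ lies in $X$ exactly when all the $\varphi_i$ are positive at it.

The vector $(\lfloor\log\varphi_i(s)\rfloor)_i$ takes a small number of values on $X$. Suppose that it takes the same value at distinct points $s,s'\in X$. Then $2s-s'\in Q$ and
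\[
\varphi_i(2s-s')\geq2\varphi_i(s)-\varphi_i(s')>0\qquad\text{for all }i\,.
\]
Hence $s$ is the midpoint of two distinct points of $X$, and it is not a vertex of $\conv(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness} for $d=0$]
The level of a set is its number of variables, and we use induction on the profile. The projections of the $C_i$ to $\bbR^n$ cover $P\cap\bbZ^n$. Replace each of them in turn by the convex hull of the points of $P\cap\bbZ^n$ that lie in none of the other current sets. By Lemma~\ref{lem:hull}, we obtain integer polytopes $P_i\subseteq P$ with a small number of vertices. They still cover $P\cap\bbZ^n$, and $C_i$ has nonempty fibers over $P_i$. If $p_i=0$, the vertices of $P_i$ are a witness for $P_i$. By splitting, it remains to find a small witness for an integer simplex $\sigma\subseteq P$ over which some $C=C_i$ with $p_i\geq1$ has nonempty fibers.

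By Cramer's rule, each barycentric coordinate of an integer point of $\sigma$ is zero or has a moderate inverse. Define a {\em cell} of $\sigma$ by requiring each barycentric coordinate either to vanish or to lie in a given interval $[2^{-j},2^{1-j}]$. A small number of cells contain all the integer points of $\sigma$, and each cell has boundedly many vertices. If $s$ and $s'$ lie in the same cell, then $2s-s'\in\sigma$, and~\eqref{eq:diff} gives
\[
\width_u(C(s'))\leq2\width_u(C(s))\qquad\text{for all }u\,.
\]
If a cell is contained in $\wide(C)$, put $U\coloneqq\varnothing$. Otherwise put $U\coloneqq\{u\}$, with $u$ given by Lemma~\ref{lem:wide}\ref{w:c} at a point of the cell outside $\wide(C)$. Split the cell into simplices. Lemma~\ref{lem:slice} applies to each of them and yields a cover with a smaller profile. After splitting $P'$, the induction hypothesis provides a small witness.
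\end{proof}

\subsection{When some coordinates are real}\label{sec:real}

\begin{proof}[Proof of Theorem~\ref{thm:witness} for $d\geq1$]
Assume that the theorem holds for $d-1$ and all $n,k,p$. Let $\calC=(C_1,\ldots,C_k)$ be a cover of a simplex $P$. For an integer $\Lambda\geq1$, a {\em $\Lambda$-marking} gives each $C_i$ a list of $r_i\leq p_i$ linearly independent vectors $g\in\bbZ^{p_i}$ such that
\[
g\in\Lambda\bigl(C_i(s)-C_i(s)\bigr)\qquad\text{for all }s\in P\,.
\]
Marked vectors are moderate. A marking stays valid when $\Lambda$ increases, when $P$ shrinks, and under lifting. Empty lists are allowed, so it suffices to treat marked covers. Newly created sets will get empty lists. The level of $C_i$ is the pair $(p_i,p_i-r_i)$, and levels are ordered lexicographically. We use induction on the profile, the other parameters being $n$ and $\Lambda$.

Suppose first that $r_i=p_i\geq1$ for some $i$. The fibers of $C_i$ over $P$ are then nonempty. Let $U$ be the set of primitive vectors $u$ with $|u^\top g|\leq\Lambda\kappa_{p_i}$ for all marked vectors $g$ of $C_i$. Since these vectors form a basis of $\bbR^{p_i}$, the set $U$ has at most $(2\Lambda\kappa_{p_i}+1)^{p_i}$ elements, all moderate. If $s\in P\setminus\wide(C_i)$, then $\width_u(C_i(s))\leq\kappa_{p_i}$ for some primitive $u$, and this $u$ belongs to $U$. Lemma~\ref{lem:slice}, splitting, and the induction hypothesis finish this case.

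Suppose from now on that $r_i<p_i$ whenever $p_i\geq1$. Change coordinates so that the marked vectors of $C_i$ span $\bbR^{r_i}\times\{0\}$, and write $z=(z',z'')$ accordingly. Let $\overline C_i$ be the projection of $C_i$ that forgets $z'$. The sets $\overline C_i$ also form a cover of $P$. With $L\coloneqq2^k$, define
\[
T_i\coloneqq\bigl\{s\in P\colon L\bigl(\overline C_i(s)-\overline C_i(s)\bigr)\text{ contains a nonzero integer vector}\bigr\}\,,\qquad E_i\coloneqq\conv(T_i)\,.
\]
Only finitely many integer vectors can occur here, so $T_i$ and $E_i$ are compact. They are empty if $p_i=0$. We regard $E_i$ as a set with no variables.

\smallskip
{\em Step 1: if $X$ is a small subset of $E_i$, then $\calC$ has a small witness as a cover of $\conv(X)$.}

By Carath\'eodory's theorem and splitting, it suffices to treat a simplex $\sigma$ with vertices in $T_i$. The fibers of $C_i$ over $\sigma$ are nonempty. Let $\sigma'$ be a simplex of the barycentric subdivision of $\sigma$. There is a vertex $s_0$ of $\sigma$ whose barycentric coordinate is at least $1/(D+1)$ throughout $\sigma'$. Since $s_0\in T_i$, the set $L(C_i(s_0)-C_i(s_0))$ contains a vector $h=(h',h'')$ with $h''$ integer and nonzero. By~\eqref{eq:diff},
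\[
h\in L(D+1)\bigl(C_i(s)-C_i(s)\bigr)\qquad\text{for all }s\in\sigma'\,.
\]
Write $(h',0)$ as a linear combination of the marked vectors, and round each coefficient to an integer. This turns $h$ into an integer vector $g=(g',h'')$, which is independent of the marked vectors. The difference $g-h$ is a combination of marked vectors with coefficients in $[-1,1]$. As $C_i(s)-C_i(s)$ is convex and symmetric, we get $g\in\Lambda'(C_i(s)-C_i(s))$ on $\sigma'$, with $\Lambda'\coloneqq L(D+1)+p_i\Lambda$. Adding $g$ to the list of $C_i$ gives a $\Lambda'$-marked cover of $\sigma'$ with a smaller profile, to which the induction hypothesis applies.

\smallskip
{\em Step 2: the cover $(\overline C_1,\ldots,\overline C_k,E_1,\ldots,E_k)$ of $P$ has a small witness.}

Write $s=(\lambda,s^\circ)$, where $\lambda$ is the first real coordinate, and let $P^\circ$ be the projection of $P$ that forgets $\lambda$. Fix a scenario $s^\circ$ of $P^\circ$, and let $S$ be the segment of $P$ above it. For each $i$, let $\calJ_i$ be the family of the nonempty intervals
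\[
J_{i,z}\coloneqq\{s\in S\colon z\in\overline C_i(s)\}\,,\qquad z\in\bbZ^{p_i-r_i}\,.
\]
All points of $S$ are scenarios, so these $k$ finite families cover $S$.

We claim that $\calJ_i$ is $L$-sparse on every compact interval $I\subseteq S\setminus T_i$. Let $I'\subseteq I$, let $J_{i,z}\cap I'=[a,b]$ with $b-a\geq|I'|/L$, and suppose that $e\in J_{i,\tilde z}\cap I'$ with $\tilde z\neq z$. If $e\in[a,b]$, the fiber over $e$ contains $z$ and $\tilde z$, and so $e\in T_i$. Otherwise, by symmetry, $e>b$. Then $b=(1-\theta)a+\theta e$ with $\theta\geq1/L$. The fiber over $b$ contains $z$ and $z+\theta(\tilde z-z)$, and so $b\in T_i$. Both cases are contradictions, which proves the claim.

The set $S\setminus\bigcup_iE_i$ has at most $k+1$ components. By Lemma~\ref{lem:sparse}, every compact interval in a component is covered by at most $2^k-1$ of the $J_{i,z}$. There are finitely many such subfamilies, so one of them covers the whole component. Therefore $S$ is covered by at most $m\coloneqq(k+1)2^k$ intervals of the form $J_{i,z}$ or $E_i\cap S$.

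We now express this by convex conditions on $s^\circ$. Describe $P$ by at most $2D+1$ inequalities. Choose one that bounds $\lambda$ from below, one that bounds $\lambda$ from above, and a sequence $X_1,\ldots,X_m$ of sets among the $\overline C_i$ and the $E_i$. Consider the following conditions on $s^\circ,z_1,\ldots,z_m,\lambda_0,\ldots,\lambda_m$:
\begin{enumerate}[label=(\alph*)]
\item\label{c:a} all points $(\lambda_j,s^\circ)$ lie in $P$;
\item\label{c:b} the first chosen inequality is tight at $(\lambda_0,s^\circ)$, and the second at $(\lambda_m,s^\circ)$;
\item\label{c:c} the points $(\lambda_{j-1},s^\circ,z_j)$ and $(\lambda_j,s^\circ,z_j)$ lie in $X_j$, for $j=1,\ldots,m$.
\end{enumerate}
Here $z_j$ is absent if $X_j$ has no variables. Projecting out the $\lambda_j$ gives a compact convex set $\Gamma$ of points $(s^\circ,z_1,\ldots,z_m)$. There are boundedly many such sets $\Gamma$, each with boundedly many variables. They form a cover of $P^\circ$: order the intervals found above from one end of $S$ to the other, dropping or repeating intervals as needed.

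By the theorem for $d-1$, this cover has a small witness. For each of its points, choose values of the $\lambda_j$ and collect the $2m$ points appearing in~\ref{c:c}. Take any scenario $s^\circ$ of $P^\circ$. Some convex combination of the witness points in one set $\Gamma$ equals $(s^\circ,z_1,\ldots,z_m)$ with integer $z_j$. Take the same combination of the chosen $\lambda_j$. Then~\ref{c:a}, \ref{c:b}, and~\ref{c:c} hold with each $X_j$ replaced by the convex hull of the points collected in it. This hull serves the whole interval between $(\lambda_{j-1},s^\circ)$ and $(\lambda_j,s^\circ)$. By~\ref{c:a} and~\ref{c:b}, these $m$ intervals join the two ends of $S$, so they cover $S$. The collected points are the desired witness, and they all lie over $P$.

\smallskip
{\em Step 3: the cover $\calC$ of $P$ has a small witness.}

Let $Q_i\subseteq\overline C_i$ and $R_i\subseteq E_i$ be the convex hulls of the points collected in Step~2. Step~1 takes care of the scenarios in the $R_i$. If $p_i=0$, the vertices of $Q_i$ take care of $Q_i$. It remains to treat the scenarios served by some $Q_i$ with $p_i\geq1$.

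Split $Q_i$ into a small number of simplices, and let $\sigma$ be one of them. Its points have the form $(s,z'')$ with $s\in P$. We regard $z''$ as additional integer coordinates of the scenarios. Consider the following sets: the lifts to $\sigma$ of the $C_j$ with $j\neq i$, with their markings; the lift of $E_i$; and $C_i$ itself, now read as a set with the $r_i$ variables $z'$.

These sets form a cover of $\sigma$. Indeed, let $(s,z'')$ be a scenario of $\sigma$ such that no $C_j$ with $j\neq i$ serves $s$. Then $C_i(s)$ contains an integer point $(\tilde z',\tilde z'')$. If $\tilde z''=z''$, the last set serves $(s,z'')$. If not, $\overline C_i(s)$ contains two distinct integer points, and so $s\in T_i\subseteq E_i$.

Since $r_i<p_i$, this cover has a smaller profile, and hence a small witness. Its points give small subsets of $C_1,\ldots,C_k$, and $E_i$. Their convex hulls serve $s$ for every scenario $(s,z'')$ of $\sigma$. Apply Step~1 to the subset of $E_i$. The union of all the subsets of the $C_j$ obtained in this step is a small witness for $\calC$.
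\end{proof}

\subsection{From simplices to the uncertainty set}\label{sec:omega}

Replace $\Omega$ by the simplex of convex weights on its vertices. This does not change the attainable pairs, and generating sets for the new problem map to generating sets for the old one. We thus assume from now on that $\Omega$ is a simplex with $v$ vertices. Put $q\coloneqq\min(v,2^p)$, and call the faces with $q$ vertices {\em test faces}. There are at most $v^{2^p}$ of them.

It follows from~\cite[Lemma~3.2]{KMM} that $k$ closed convex sets cover a polytope once they cover its faces of dimension less than $k$. For the sections of a convex set, the number $k$ can be replaced by $2^p$, however many sections there are. This comes from the integer Helly theorem.

\begin{theorem-nonumber}[Doignon's theorem~\cite{Doignon}]
If finitely many convex sets in $\bbR^p$ have no common integer point, then at most $2^p$ of them have no common integer point.
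\end{theorem-nonumber}

\begin{lemma}\label{lem:faces}
A polytope $C\subseteq\Omega\times\bbR^p$ that serves every point of every test face serves every point of $\Omega$.
\end{lemma}

\begin{proof}
Write $C(\omega)=\{z\colon a_j^\top z\leq\beta_j(\omega)\text{ for all }j\}$ with affine functions $\beta_j$, and suppose that $\omega$ is not served. By Doignon's theorem, some $t\leq2^p$ of these inequalities, say the first $t$, have no common integer solution. Minimize $\beta_t(\omega')$ over the points $\omega'\in\Omega$ with $\beta_j(\omega')=\beta_j(\omega)$ for $j<t$. In barycentric coordinates this linear program has $t$ equations, so it has an optimal solution $\omega'$ with at most $t$ nonzero coordinates. This point lies in a test face. It is not served, because $\beta_j(\omega')\leq\beta_j(\omega)$ for all $j\leq t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plans}]
Let $(\x,\zeta)$ be attainable and let $G$ be a test face. Consider the points $(\omega,z)$ for which $\omega\in G$ and $z$ is the integer part of a plan at $\omega$. They form a finite union of polytopes, so their convex hull $C$ is compact. The sections of $C$ cover $G$, and $\dim G<2^p$. By Theorem~\ref{thm:geom} and Carath\'eodory's theorem, there is a small set of these points whose convex hull serves all of $G$. Complete each of them to a plan, and do so for all test faces. By Lemma~\ref{lem:faces}, the resulting set of plans is generating.
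\end{proof}

\section{Tractability and its limits}\label{sec:tract}

The scenarios $\omega$ of a generating set are real and depend on $\x$, so they cannot be enumerated. We enumerate only integer parts, and we record which of them must be feasible at a common scenario. These common scenarios become variables of a linear program, as the points on edges and on two-dimensional faces do in~\cite{KMM}. Section~\ref{sec:nerve} gives a condition under which such incidences force a cover. The algorithm is in Section~\ref{sec:alg}, and the lower bounds are in Section~\ref{sec:lower}.

\subsection{Geometric preliminaries}\label{sec:nerve}

Homology is reduced and has coefficients in $\bbZ/2$. In particular, $\widetilde H_{-1}(\Delta)=0$ means that the complex $\Delta$ has a vertex. Faces of a simplex are assumed nonempty. The {\em nerve} of a family of sets is the simplicial complex of its subfamilies with a common point.

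\begin{theorem-nonumber}[Nerve theorem; see~{\cite[Section~3]{BKRR}}]
The nerve of a finite family of closed convex subsets of $\bbR^d$ is homotopy equivalent to their union.
\end{theorem-nonumber}

The following converse is proved by a degree argument of the kind used for KKM-type lemmas; see~\cite{Musin}.

\begin{lemma}\label{lem:nerve}
Let $G$ be a simplex and let $(R_z)_{z\in Z}$ be finitely many compact convex subsets of $G$. For each face $F$ of $G$, let $\Delta_F$ be a subcomplex of the nerve of $(R_z\cap F)_{z\in Z}$. Suppose that $\Delta_F\subseteq\Delta_{F'}$ whenever $F\subseteq F'$, and that $\widetilde H_{\dim F-1}(\Delta_F)=0$ for all $F$. Then the sets $R_z$ cover $G$.
\end{lemma}

\begin{proof}
Suppose that some point is not covered. It is not a vertex of $G$. Passing to a face, we may assume that $G\subseteq\bbR^e$ has dimension $e\geq1$ and that the point is the origin and is interior to $G$. For each vertex $z$ of $\Delta_G$, choose $a_z\in\bbR^e$ with $a_z^\top\omega>0$ on $R_z$. Extend $z\mapsto a_z$ linearly to a map $\gamma\colon\Delta_G\to\bbR^e$. Put
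\[
O_F\coloneqq\{a\in\bbR^e\colon a^\top\omega>0\text{ for some }\omega\in F\}\subseteq\bbR^e\setminus\{0\}\,.
\]
The sets indexed by a simplex of $\Delta_F$ share a point of $F$, so $\gamma(\Delta_F)\subseteq O_F$. If $F\neq G$, then $F\subseteq O_F$. In that case $O_F$ is also star-shaped: it is a union of open half-spaces that all contain the outer normal of a facet containing $F$.

By induction on the dimension, the homology assumption gives chains $c_F$ in $\Delta_F$, of dimension $\dim F$, with the following properties. If $F$ is a vertex, then $c_F$ is a single vertex. Otherwise, $\partial c_F$ is the sum of the $c_{F'}$ over the facets $F'$ of $F$. Thus $F\mapsto\gamma(c_F)$ and $F\mapsto F$ are two augmentation-preserving chain maps from the boundary complex of $G$ to the singular chains of $\bbR^e\setminus\{0\}$. Both are carried by the acyclic sets $O_F$, so they are chain homotopic by the acyclic carrier theorem~\cite[\S13]{Munkres}. The first sends the sum of the facets of $G$ to the boundary $\partial\gamma(c_G)$. The second sends it to a generator of $\widetilde H_{e-1}(\bbR^e\setminus\{0\})$. This is a contradiction.
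\end{proof}

\subsection{Algorithm}\label{sec:alg}

Assume that $A(\cdot)=A$ is deterministic. Let $Z\coloneqq[-N,N]^p\cap\bbZ^p$, and let $G$ be a test face. A {\em junction} is a tuple $(F;z_1,\ldots,z_q)$, where $F$ is a face of $G$ and the $z_j\in Z$ need not be distinct. A {\em pattern} on $G$ is a set of junctions. Given a pattern and a face $F$, let $H_F\subseteq\bbR^{pq}$ be the convex hull of the tuples $(z_1,\ldots,z_q)$ of those junctions whose face is contained in $F$. Let $\Delta_F$ consist of all subsets of the sets $\{z_1,\ldots,z_q\}$ with $(z_1,\ldots,z_q)\in H_F\cap\bbZ^{pq}$. The pattern is {\em admissible} if $\widetilde H_{\dim F-1}(\Delta_F)=0$ for every face $F$ of $G$. Admissibility does not depend on $A$, $B$, $\boldb(\cdot)$, or the costs.

Let $\Pi$ be a choice of an admissible pattern on each test face. It defines the program
\begin{equation}\label{prog}
\tag{P$_\Pi$}
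\begin{array}{rll}
\displaystyle\min_{\x,\zeta,t,w} & \boldc^\top\x+\zeta\\[1ex]
\text{s.t.} & A\x+B(z_j,w_{\pi,j})\leq\boldb(t_\pi) & \forall\pi\;\;\forall j\in\{1,\ldots,q\}\\[.5ex]
& \boldd^\top(z_j,w_{\pi,j})\leq\zeta & \forall\pi\;\;\forall j\in\{1,\ldots,q\}\\[.5ex]
& t_\pi\in F & \forall\pi\,,
\end{array}
\end{equation}
where $\pi=(F;z_1,\ldots,z_q)$ ranges over the junctions of the chosen patterns. The $z_j$ are constants, so the only integer variables are those of $\x$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Take a feasible solution of~\eqref{prog}. Each $(t_\pi,z_j,w_{\pi,j})$ is a plan for $(\x,\zeta)$. Fix a test face $G$, let $C$ be the convex hull of the points $(t_\pi,z_j)$ coming from its pattern, and put $R_z\coloneqq\{\omega\colon(\omega,z)\in C\}$. An integer tuple $(z_1,\ldots,z_q)\in H_F$ is a convex combination of tuples of junctions whose faces lie in $F$. The same combination of the points $t_\pi$ lies in $F\cap R_{z_1}\cap\cdots\cap R_{z_q}$. Lemma~\ref{lem:nerve} therefore shows that $C$ serves all of $G$. By Lemma~\ref{lem:faces}, the plans are generating, and $(\x,\zeta)$ is attainable.

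Conversely, let $(\x,\zeta)$ be attainable and let $G$ be a test face. The proof of Theorem~\ref{thm:plans} gives a polytope $C\subseteq G\times[-N,N]^p$ that serves all of $G$ and is spanned by the projections of a small number of plans. For each face $F$ of $G$, define
\[
K_F\coloneqq\bigl\{(z_1,\ldots,z_q)\in\bbR^{pq}\colon\text{some }t\in F\text{ satisfies }(t,z_j)\in C\text{ for all }j\bigr\}\,.
\]
In bounded dimension, the numbers of vertices and of facets of a polytope are polynomially related. So $C$ is described by a small number of inequalities, and $K_F$ is the projection of a polytope with a small number of vertices. By splitting and Lemma~\ref{lem:hull} with $k=0$, the polytope $\conv(K_F\cap\bbZ^{pq})$ has a small number of vertices too. Form a pattern by taking a junction $(F;z_1,\ldots,z_q)$ for each face $F$ and each of these vertices. It has at most $(\log N)^{c_0}$ junctions, where $c_0$ depends only on $p$.

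The sets $K_F$ increase with $F$, so $H_F=\conv(K_F\cap\bbZ^{pq})$. Hence $\Delta_F$ is the $(q-1)$-skeleton of the nerve of the cover of $F$ by the sections of $C$. This nerve is contractible by the nerve theorem, and $\dim F-1\leq q-2$. The pattern is thus admissible. For each of its junctions, the definition of $K_F$ provides $t_\pi$. Each point $(t_\pi,z_j)\in C$ extends to a convex combination of plans, which provides $w_{\pi,j}$. Doing this on every test face, we get a feasible solution of~\eqref{prog} with the given $\x$ and $\zeta$.

It is therefore enough to use patterns with at most $(\log N)^{c_0}$ junctions, and the corresponding programs have polynomial size. A test face has at most $2^q(2N+1)^{pq}$ junctions, and so $2^{O((\log N)^{c_0+1})}$ such patterns. Admissibility is checked in time $N^{O(1)}$: list the integer points of each $H_F$ by linear programming, and compute the homology by Gaussian elimination. There are at most $v^{2^p}$ test faces, which gives the stated bounds.
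\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
If the answer is positive, one of the programs above has a feasible solution within the given bound. It then has such a solution of polynomial encoding size, as does every feasible rational mixed linear system. The certificate consists of $\x$, $\zeta$, and the plans of this solution for each test face $G$. We check that they are plans and that the convex hull of their points $(\omega,z)$ serves $G$. This hull lives in fixed dimension, so we can describe it by a system $Mz\leq\beta(\omega)$ in polynomial time. By~\cite[Theorem~4.2]{ES}, when $M$ has a fixed number of columns, one can decide in polynomial time whether $Mz\leq b$ has an integer solution for every $b$ in a rational polyhedron. We apply this to $\beta(G)$. By Lemma~\ref{lem:faces}, these checks certify that $(\x,\zeta)$ is attainable.
\end{proof}

\begin{remark}
Lemma~\ref{lem:nerve} also gives the reduction conjectured in~\cite{KMM} for finite adaptability with deterministic matrices and values $\y_1,\ldots,\y_k$. On each face with $\min(v,k)$ vertices, choose nested complexes $\Delta_F$ on $\{1,\ldots,k\}$ satisfying the homology condition. For each simplex of $\Delta_F$, introduce a variable $t\in F$ and require $A\x+B\y_i\leq\boldb(t)$ for all $i$ in that simplex. Every solution is feasible, by Lemma~\ref{lem:nerve} and~\cite[Lemma~3.2]{KMM}. Every feasible solution arises in this way, by the nerve theorem. There are at most $2^{(4v)^k}$ choices.
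\end{remark}

\subsection{Lower bounds when $\Omega$ is one-dimensional}\label{sec:lower}

The construction takes products of the Fibonacci points used by Nguyen and Pak~\cite{NP}, and lets a single real parameter select among them through its digits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define points $e_j=(a_j,b_j)$ by $e_0=(0,1)$, $e_1=(1,2)$, and $e_{j+1}=3e_j-e_{j-1}$. The $a_j$ are strictly increasing, and $a_{j+1}b_j-b_{j+1}a_j=1$ for all $j$. Put $M\coloneqq a_{r+1}\leq3^r$ and $\alpha\coloneqq b_{r+1}/a_{r+1}\leq2$. The numbers $\delta_j\coloneqq b_j-\alpha a_j$ satisfy the same recurrence, with $\delta_{r+1}=0$, $\delta_r>0$, and $\delta_0=1$. They are therefore strictly decreasing up to $j=r+1$, and
\begin{equation}\label{eq:delta}
0<b_j-\alpha a_j<1\qquad\text{for }1\leq j\leq r\,.
\end{equation}
For $1\leq j\leq r$, let $g_j$ be the linear form with $g_j(e_j)=2$ and $g_j(e_{j+1})=3$. The recurrence gives $g_j(e_{j-1})=3$, and then $g_j(e_i)\geq3$ for all $i\neq j$. Consecutive points $e_i,e_{i+1}$ form a basis of $\bbZ^2$, and the cones they span for $0\leq i\leq r$ cover $\{(a,b)\colon a\geq0,\ b\geq\alpha a\}$. Every integer point of this cone is thus a nonnegative integer combination of the $e_i$. Consequently $h_j\coloneqq g_j-2$ vanishes at $e_j$, and is at least $1$ at every other nonzero integer point of the cone.

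Let $\Omega\coloneqq[0,M^m-1]$. The first stage has a continuous variable $x_J\in[0,1]$ for each $J\in\{1,\ldots,r\}^m$. The recourse consists of integer variables $\xi_1,\eta_1,\ldots,\xi_m,\eta_m$ and a variable $\beta\in\{0,1\}$. All costs are zero, and the constraints are
\begin{gather*}
\Bigl|\omega-\sum_{l=1}^mM^{l-1}(\xi_l-1)\Bigr|\leq\frac12\,,\qquad
1\leq\xi_l\leq M\quad\text{and}\quad\alpha\xi_l\leq\eta_l\leq\alpha\xi_l+1\quad\text{for all }l\,,\\
|x_J-\beta|\leq h_J\coloneqq\sum_{l=1}^mh_{J_l}(\xi_l,\eta_l)\quad\text{for all }J\,.
\end{gather*}
The recourse variables lie in $[0,3^{r+1}]$, and the instance has size polynomial in $r$. Under the constraints of the first line, $h_J=0$ if $(\xi_l,\eta_l)=e_{J_l}$ for all $l$, and $h_J\geq1$ otherwise.

Consider the scenario $\omega=\sum_lM^{l-1}(a_{J_l}-1)$. The uniqueness of digits in base $M$ and~\eqref{eq:delta} force $(\xi_l,\eta_l)=e_{J_l}$ for all $l$. Hence $x_J=\beta\in\{0,1\}$. Conversely, every $\x$ with entries in $\{0,1\}$ is feasible. Given $\omega$, take the $\xi_l-1$ to be the digits of a nearest integer, and put $\eta_l=\lceil\alpha\xi_l\rceil$. At most one $J$ has $h_J=0$. Put $\beta=x_J$ if there is one, and $\beta=0$ otherwise.

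The attainable pairs thus form the set $\{0,1\}^{r^m}\times\bbR_+$, which has $2^{r^m}$ connected components. Moreover, the affine function $h_J$ is nonnegative on plans and vanishes on every plan at the scenario above. A generating set must therefore contain a plan with $h_J=0$ for each $J$, and these $r^m$ plans are distinct.

Finally, take a 3-SAT formula with $\nu$ variables and put $r\coloneqq\lceil\nu^{1/m}\rceil$. Identify its variables with some of the $x_J$, and add the usual linear inequality for each clause. The resulting instance has polynomial size, and it is feasible exactly when the formula is satisfiable. This proves $\NP$-hardness. Since $(\log N)^m=O(\nu)$, an algorithm as in the statement would solve 3-SAT in time $2^{o(\nu)}$ up to a polynomial factor, contrary to the exponential time hypothesis~\cite{IP}.
\end{proof}

\end{document}
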